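# Do Three Cooks Spoil the Soup? Symmetry and Memory in Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michail and Spirakis measure the *symmetry* of a population protocol by the least number of nodes that share an occupied state, along the most symmetric schedule. Correctness is still required under every fair schedule. They count only the time up to stability, and ask what changes if symmetry must be kept forever. We answer this for uniform protocols on the complete graph whose memory may grow with the population size $n$.

With unrestricted memory, the best worst-case *perpetual* symmetry of a decidable predicate is either exactly 2 or $\Theta(N_{min})$, where $N_{min}$ is the least multiplicity of an input symbol that is present. The second case occurs precisely when the predicate is invariant under scaling of all inputs with large $N_{min}$. For semilinear predicates, finite-state protocols achieve perpetual symmetry 2 whenever $N_{min}\ge 8$.

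We also determine the memory needed for symmetry $\Theta(N_{min})$. On large *dense* inputs ($N_{min}\ge\varepsilon n$), protocols with $o(\log n)$ bits per node can only detect which symbols are present. With $O(S)$ bits, for a nondecreasing space-constructible $S\ge\log n$, they compute exactly $\mathrm{NSPACE}(nS)$ if symmetry is required up to stability. If it is required forever, they compute, on large dense inputs, exactly the scale-invariant predicates of $\mathrm{NSPACE}(S)$.

**Keywords:** population protocol, symmetry, leader election, parity, majority, space complexity

## 1 Introduction

Michail and Spirakis [13] begin their study of symmetry with a remark of George Washington: a job fit for one person is done worse by two, and hardly at all by three. They ask whether distributed tasks behave in the same way. The general constructions for population protocols [2, 6] elect a leader, and one would like to know whether this is a convenience or a necessity.

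To make the question precise, they identify the role of a node with its state. A protocol has symmetry $k$ on an input if some parallel schedule brings it to stability while every occupied state is held by at least $k$ nodes. For finite-state protocols they prove three main facts. Positive threshold predicates admit symmetry $\Theta(N_{min})$, majority admits any constant symmetry, and parity admits no more than a constant.

Two features of this setting leave the basic question open. First, symmetry is not charged after stability, so a protocol may still elect a leader later. A footnote of [13] poses the comparison with symmetry that lasts forever as an open problem. Second, the bound for parity grows with the number of states. It therefore does not tell us whether the task needs a leader or the nodes merely need more memory. The present paper addresses both points.

### 1.1 Our Approach

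We let the memory of a node grow with $n$, although the protocol is not told $n$. We call symmetry *perpetual* if it holds along an entire infinite fair execution. It is *linear* if it is $\Omega(N_{min})$.

For perpetual symmetry, Washington's numbers turn out to be the right ones.

- **Two nodes per role suffice.** Every decidable predicate can be computed with perpetual symmetry 2 on all inputs with $N_{min}\ge8$. For semilinear predicates, finitely many states are enough (Theorem 6).
- **Three nodes per role force scale invariance.** Perpetual symmetry 3 on an input $x$ implies $\varphi(hx)=\varphi(x)$ for all $h\geq 1$, whatever the memory (Theorem 7). So the optimum for parity is exactly 2.
- **There is no other obstacle.** A decidable predicate that is scale-invariant on inputs with large $N_{min}$ has linear perpetual symmetry, given enough memory (Theorem 5).

We then determine what linear symmetry can compute within a given memory bound. In the table below, $S$ is nondecreasing and space-constructible. The entries are exact on the inputs with $N_{min}\ge\varepsilon n$, for each fixed rational $\varepsilon>0$ and up to finitely many exceptions. The entry $\mathrm{NSPACE}(nS)$ is exact on all inputs.

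| Bits per node | Linear symmetry up to stability | Linear symmetry forever |
|---|---|---|
| $o(\log n)$ | predicates of the set of symbols present | predicates of the set of symbols present |
| $O(S)$, $S\ge\log n$ | $\mathrm{NSPACE}(nS)$ | scale-invariant $\mathrm{NSPACE}(S)$ |

The class $\mathrm{NSPACE}(nS)$ is everything that such nodes can compute at all [6]. Thus, under the original definition of [13], linear symmetry costs no computational power from $\log n$ bits on. Below that threshold it rules out even parity and majority.

The positive results for linear symmetry rest on a way of certifying the exact population size while every role stays crowded. The threshold rests on a converse: a symmetric execution can be shrunk to a much smaller population unless the protocol has polynomially many states.

Section 2 gives the definitions and two scheduling tools. Section 3 constructs protocols of linear symmetry. Section 4 treats the remaining predicates and proves the impossibility results. Section 5 lists open questions, and Appendix A proves the scheduling tools.

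### 1.2 Further Related Work

Finite-state protocols compute exactly the semilinear predicates [2, 3]. Chatzigiannakis et al. [6] introduced growing memory and obtained the class $\mathrm{NSPACE}(nS)$ for $S\ge\log n$. We borrow their idea of a machine simulation that restarts as counts are merged. Czerner, Fischer and Guttenberg [7] showed that $\Theta(\log n)$ *states* already give $\mathrm{NSPACE}(\log^2 n)$. By Theorem 10, linear symmetry loses this power on dense inputs, even with $o(\sqrt n)$ states. Neither paper constrains symmetry.

Belleville, Doty and Soloveichik [4] proved that leaderless finite-state protocols need linear time for predicates that are not eventually constant. Theorem 10 meets a similar boundary for a different resource. One step of its proof is the argument of Fraca and Haddad [10] for reachability in continuous Petri nets, which we repeat for completeness.

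Scale invariance is the familiar limit of deterministic anonymous networks without a leader [9, 11]. There it arises because the network may be unable to break symmetry. Here the scheduler can break symmetry freely, and the protocol is asked to do without it. The copying step in Theorem 7 follows the parity proof of [13]. Our selector is a variant of a standard way of removing nondeterminism (cf. [1]). Tolerance to crashes, one of the motivations for symmetry, is studied directly in [8].

## 2 Preliminaries

A *protocol* is a tuple $\mathcal A=(X,Q,I,O,\delta)$. Here $X$ is a finite input alphabet, $Q$ is a possibly infinite set of binary strings, and $I:X\to Q$ assigns initial states. The maps $O:Q\to\{0,1\}$ and $\delta:Q^2\to Q^2$ are computable. The two arguments of $\delta$ are the states of the *initiator* and the *responder*. Nothing in $\mathcal A$ depends on $n$.

An *input* is a vector $x=(N_\sigma)_{\sigma\in X}$ of nonnegative integers with $n=|x|=\sum_\sigma N_\sigma\ge2$. Its least nonzero entry is $N_{min}(x)$. It is *$\varepsilon$-dense* if $N_{min}(x)\ge\varepsilon n$. A *configuration* is a multiset of states. In one step the scheduler picks a nonempty matching of ordered pairs of nodes, and every pair applies $\delta$. An infinite execution is *fair* if, whenever $C$ occurs infinitely often and $C\to C'$, so does $C'$.

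Let $Q_m$ be the set of states that occur in executions on at most $m$ nodes. **We assume throughout that $f(m)=|Q_m|$ is finite for every $m$.** A protocol *uses space $S$* if, in executions on $n$ nodes, states are stored, and transitions and outputs are computed, in space $O(S(n))$. We call $S$ *admissible* if it is nondecreasing, space-constructible and at least $\log n$. Complexity classes are measured in terms of $n$.

A configuration is *stable with output $b$* if all states in all configurations reachable from it have output $b$. It is *terminal* if no interaction changes it as a multiset. A protocol *computes* $\varphi$ if every fair execution on $x$ reaches a configuration that is stable with output $\varphi(x)$. Since $f$ is finite, it is equivalent that such a configuration be reachable from every configuration reachable on $x$. Also, every finite execution extends to a fair one.

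The *symmetry* of a configuration is the least multiplicity of a state that is present in it.

**Definition.** The *symmetry* $s(\mathcal A,x)$ is the largest $k$ for which some fair execution on $x$ has symmetry at least $k$ in every configuration up to and including the first stable one [13]. The *perpetual symmetry* $s^\infty(\mathcal A,x)$ is the largest $k$ for which some fair execution has symmetry at least $k$ in all its configurations. Either quantity is *linear* if it is at least $\kappa N_{min}(x)$ for a constant $\kappa>0$ and all $x$.

Clearly $s^\infty\le s$. When $I$ is injective, $s\le N_{min}$, so linear is the best possible order.

A predicate is *eventually scale-invariant* if there is an $n_0$ such that $\varphi(hx)=\varphi(x)$ for all integers $h\ge1$ and all $x$ with $N_{min}(x)\ge n_0$. It is *scale-invariant* if we may take $n_0=1$.

**Menus.** It is convenient to let the scheduler choose among rules. In a *menu protocol*, each state is *awake* or *asleep*, and initial states are awake. There are finitely many rules $\rho_0,\rho_1,\dots,\rho_K:Q^2\to Q^2$.

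- If the responder is awake, any one of $\rho_1,\dots,\rho_K$ may be applied.
- If both nodes are asleep, $\rho_0$ is applied.
- Otherwise nothing happens.

A rule whose guard fails changes nothing. A rule is *one-way* if it never changes the initiator, and *solo* if in addition it ignores the initiator's state. A menu protocol is *correct for $\varphi$* if, on every $x$, finitely many configurations are reachable, and from each of them one can reach a configuration that is stable with output $\varphi(x)$.

A step of a menu protocol is *$k$-wide* if it applies a single rule $\rho_j$, $j\ge1$, along a matching, and the following hold.

1. The resulting configuration has symmetry at least $k$.
2. There is a set $Z$ of at most $n/2$ awake, matched nodes that contains all the responders. Before the step, each state is held by either none or at least $k$ of the nodes in $Z$, and the same is true outside $Z$.

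**Lemma 1.** *A menu protocol that is correct for $\varphi$ can be compiled into a protocol that computes $\varphi$, using $O(1)$ extra bits per node. Any sequence of $k$-wide steps from an initial configuration is reproduced with symmetry at least $k$. While all nodes are asleep, the two protocols behave identically.*

A *group* is a set of nodes that are all in the same state.

**Lemma 2.** *Let $n\ge4k$, and let the population be partitioned into groups of size at least $k$. Let $G,H$ be distinct awake groups. Each of the following can be done by $k$-wide steps.*

*(a) Every node of $G$ applies a given solo rule once.*

*(b) If $|H|\ge2k$, every node of $G$ applies a given one-way rule once, with initiators from $H$.*

*(c) (Round robin.) If $a=|G|\ge6k$ and $b=|H|\ge6k$, every node of $G$ applies a given rule exactly $b$ times as initiator, and every node of $H$ exactly $a$ times as responder. This requires that the nodes stay awake and that, within each group, the state of a node depends only on how many of these applications it has made.*

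Part (a) does not need a second group $H$. Both lemmas are proved in Appendix A.

## 3 Predicates of High Symmetry

### 3.1 An Example: Counting the Population

Counting by merging tokens concentrates the count in one node. We keep that method, because it guarantees progress under every fair schedule. We add a second method, the *ladder*, which a symmetric schedule can use instead.

To certify that at least $t$ nodes have input $\sigma$, a node must climb $t$ rungs. Nodes enter a rung with weight 1, trade weight modulo $t$, and may climb only with weight 0. A crowd of fewer than $t$ nodes loses a member on every rung. A crowd whose size is a multiple of $t$ need not lose any.

> **Protocol 1: Count**
>
> A node with input $\sigma$ remembers $\sigma$ and holds:
> - a token $w\in\mathbb N^X$ and an estimate $y\in\mathbb N^X$, both initially the unit vector $e_\sigma$;
> - a target $t$, a rung $i\le t+1$ and a weight $z\in\mathbb Z_t$, all initially 1.
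>
> Maxima of vectors are taken coordinatewise.
>
> - **Merge.** If both tokens are nonzero, the responder adds the initiator's token to its own and sets $y:=\max(y,w)$. The initiator's token becomes 0.
> - **Learn** (one-way). The responder replaces its estimate by the maximum of the two estimates.
> - **Skip** (solo). If $t<4y_\sigma$, set $(t,i,z):=(t+1,1,1)$.
> - **Trade.** If the two nodes have the same input, target and rung, with $i\le t$, the initiator subtracts 1 from its weight and the responder adds 1 to its own.
> - **Climb** (solo). If $i\le t$ and $z=0$, set $(i,z):=(i+1,1)$. If now $i=t+1$, set $y_\sigma:=\max(y_\sigma,t)$.

**Proposition 3.** *On input $x$, Protocol 1 has the following properties.*

*(i) Estimates never decrease and always satisfy $y\le x$. States have $O(\log n)$ bits.*

*(ii) From every reachable configuration, Merge and Learn can lead to one in which some node has $w=x$ and all nodes have $y=x$.*

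*(iii) Let $k=\lfloor N_{min}/96\rfloor\ge1$. Some sequence of $k$-wide steps that avoids Merge leads from the initial configuration to one in which all nodes have $y=x$ and nodes with equal inputs are in equal states.*

*Proof.* The tokens always sum to $x$. This gives (ii) once (i) is known, and it shows that only Climb could first violate $y\le x$.

Suppose that a node with input $\sigma$ has just reached rung $t+1$ of target $t$, although $N_\sigma<t$. Let $m_i$ be the number of nodes with input $\sigma$ that have so far entered rung $i$ of target $t$. The pair $(t,i)$ of a node only increases lexicographically, so no node enters a rung twice. Hence
$$t>m_1\ge m_2\ge\dots\ge m_{t+1}\ge1,$$
and $m_i=m_{i+1}$ for some $i\le t$. Then every node that entered rung $i$ has left it by Climb, with weight 0. These nodes entered with total weight $m_i$ and traded only among themselves. So $t$ divides $m_i$, contradicting $1\le m_i<t$. Thus $y\le x$, and therefore $t\le4n$. This proves (i).

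For (iii), we first show that a group of $m\ge24k$ nodes with $(t,i,z)=(t,1,1)$ can climb all $t$ rungs whenever $t\mid m$. Define
$$a=\begin{cases}(m-1)/2 & m\text{ odd},\\ m/2-1 & m\equiv0\pmod4,\\ m/2-2 & m\equiv2\pmod4.\end{cases}$$
Then $\gcd(a,m)=1$ and $m/4\le a\le m/2$. Split the group into parts of sizes $a$ and $b=m-a$, both at least $6k$. A round robin of Trade changes each weight in the first part by $-b$ and each weight in the second by $+a$. Both changes equal $a$ modulo $t$, and $a$ is invertible modulo $t$. So a suitable number of round robins makes all weights 0. The group then applies Climb, and the procedure is repeated on the next rung.

Now treat the symbols $\sigma$ that are present one at a time, writing $N=N_\sigma\ge96k$. Let $g$ be the power of two with $N/4<g\le N/2$, and choose $g$ of the $N$ nodes. For $t=2,4,\dots,g$ in turn, these nodes Skip to target $t$ and climb it. The Skips are allowed because $y_\sigma=t/2$ at that point.

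The other $N-g$ nodes then Learn $y_\sigma=g$. Since $4g>N$, all $N$ nodes can Skip to target $N$, where they form a single group. They climb it and obtain $y_\sigma=N$. Finally, the group of each symbol Learns from the group of every other symbol. By Lemma 2, all steps are $k$-wide. ∎

Below we add further fields to Protocol 1. Its rules will either leave such a field alone or reset it as a function of $(\sigma,w,y)$, so (iii) is unaffected.

### 3.2 A General Positive Result

We use the following consequence of the Immerman–Szelepcsényi theorem [12, 14]. If $\varphi$ is decidable in nondeterministic space $L$, with $L$ admissible, then some nondeterministic machine $M$ with space $O(L)$ has a halting run on every input, and every halting run outputs $\varphi(x)$. We allow $M$, in any non-halting configuration, to erase its tape and restart. It can then halt from every configuration that it reaches. We set $\varphi=0$ on vectors of size 1.

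**Theorem 4.** *Let $S$ be admissible. A predicate is computed in space $S$ with linear symmetry if and only if it belongs to $\mathrm{NSPACE}(nS)$. The symmetry can be made at least $\lfloor N_{min}/96\rfloor$.*

*Proof.* Necessity holds for all protocols that use space $S$ [6]. One guesses a reachable configuration and checks that it is stable with output 1, using closure under complement.

For sufficiency, take $M$ as above with $L=nS$. On an input $w$, divide its tape into $|w|$ blocks of length $O(S(|w|))$, numbered from 0. The idea is that the nodes count symmetrically and then guess the answer. An asymmetric simulation of $M$ corrects wrong guesses, and it leaves right ones alone.

> **Protocol 2: Count-and-Guess**
>
> All states are awake. We add the following fields to Protocol 1.
> - Each node has an answer $o\in\{\bot,0,1\}$, which is $\bot$ initially and whenever $y$ changes. The node outputs 1 exactly when $o=1$.
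> - Each node has an initially empty store, holding a tag, an index and a block.
> - A node with $w\ne0$ is an *owner*. It holds a counter $j$, together with the control state, head positions and block 0 of a run of $M$ on $w$. These are initialized, with $j=0$, at the start and whenever $w$ changes.
>
> The additional rules are as follows. In the last three, the responder is an owner with token $w$.
> - **Guess** (solo). If $o=\bot$, set $o$ to 0 or to 1.
> - **Recruit.** Suppose $j<|w|-1$ and the initiator is a non-owner whose tag is not $w$. Increment $j$, and give the initiator tag $w$, index $j$ and a blank block.
> - **Compute.** Suppose $j=|w|-1$ and the scanned cell lies in block 0, or in the initiator's block and that block has tag $w$. Perform a step of $M$, unless it would leave the $|w|$ blocks.
> - **Announce.** If $M$ has halted with output $b$, each of the two nodes whose estimate equals $w$ sets $o:=b$.

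All tokens and tags have size at most $n$, so the protocol uses space $S$.

Once a node has token $x$, it is the only owner and no further Merge occurs. No tag equals $x$ before that moment. This owner can therefore recruit each other node exactly once, and its simulation of $M$ is faithful. Other simulations may be corrupted, but they never Announce to a node with $y=x$.

Consequently, a reachable configuration in which all nodes have $y=x$ and $o=\varphi(x)$ is stable. The estimates cannot change, Guess is disabled, and Announce can write only $\varphi(x)$. Such a configuration can always be reached, by Proposition 3(ii) followed by Recruit, Compute and Announce. So the menu protocol is correct.

For symmetry, follow Proposition 3(iii), and then let each group Guess $\varphi(x)$. This reaches a stable configuration by $\lfloor N_{min}/96\rfloor$-wide steps. Lemma 1 completes the proof. ∎

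### 3.3 Scale-invariant Predicates

Protocol 2 still elects a leader after stability. To avoid this, the nodes must come to rest without ever confirming that their count is complete. What they can confirm is that their estimate is *proportional* to the input.

**Theorem 5.** *Let $S$ be admissible. Every eventually scale-invariant predicate in $\mathrm{NSPACE}(S)$ is computed in space $S$ with linear perpetual symmetry.*

*Proof.* Let $n_0\ge2$ witness eventual scale invariance, and take $M$ as above with $L=S$.

> **Protocol 3: Count-and-Sleep**
>
> We add the following fields to Protocol 1. A node with input $\sigma$ holds:
> - a private run of $M$ on $y$;
> - an answer $o$, initially $\bot$, with output 1 exactly when $o=1$;
> - a counter $c_\tau$ for each $\tau\ne\sigma$, initially 0.
>
> All of these are reinitialized whenever $y$ changes. Merge, Learn, Trade and Meet require both nodes to be awake. Sleeping and waking preserve all fields.
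> - **Run** (solo). Perform a step of $M$. If it halts, write its output to $o$.
> - **Meet.** Suppose the nodes have inputs $\sigma\ne\tau$ and the same estimate $y$. Suppose also that $c_\tau<y_\tau$ at the $\sigma$-node and $c_\sigma<y_\sigma$ at the $\tau$-node. Increment these two counters.
> - **Sleep** (solo). Fall asleep if $o\ne\bot$, $N_{min}(y)\ge n_0$, and $c_\tau=y_\tau$ for all $\tau\ne\sigma$.
> - **Wake.** The responder wakes the initiator.
> - **$\rho_0$.** Two sleepers with different estimates both wake. Otherwise nothing happens.

The protocol uses space $S$, and every answer is either $\bot$ or $\varphi(y)$. Consider a reachable configuration.

Suppose first that all nodes are asleep with the same estimate $y$. The configuration is then terminal. Since estimates never decrease, every node that has ever held $y$ has held it ever since. For distinct symbols $\sigma,\tau$ that are present, count in two ways the applications of Meet between $\sigma$-nodes and $\tau$-nodes with estimate $y$. This gives
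$$N_\sigma y_\tau=N_\tau y_\sigma .$$
Moreover, $y\le x$, and $y_\sigma\ge1$ for every $\sigma$ that is present. Thus $x$ and $y$ are proportional, so they have a common integer multiple. As $N_{min}(x)\ge N_{min}(y)\ge n_0$, we get $\varphi(y)=\varphi(x)$. The output is correct.

In every other case, some node is awake or can be woken by $\rho_0$, and it can wake all the others. By Proposition 3(ii) and Run, we can then reach $y=x$ and $o=\varphi(x)$ at every node. These values never change again. So the menu protocol is correct.

For symmetry, let $N_{min}(x)\ge\max(96,n_0)$ and follow Proposition 3(iii). Each group then performs a halting run of $M$ in lockstep. Next, every two groups perform a round robin of Meet, after which $c_\tau=N_\tau=y_\tau$ everywhere. Finally, each group falls asleep. All steps are $\lfloor N_{min}/96\rfloor$-wide, and the last configuration is terminal. Lemma 1 gives $s^\infty\ge\lfloor N_{min}/96\rfloor$. On the remaining inputs $N_{min}$ is bounded, so $s^\infty\ge1$ suffices. ∎

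## 4 Harder Predicates

### 4.1 Two Cooks Suffice

Two identical nodes can check forever that there is no third one like them, and still remain identical. Whenever they meet, both flip a bit. A third copy would eventually be found holding the wrong bit. We use this to simulate a protocol with every agent stored twice.

**Theorem 6.** *Let $\varphi$ be semilinear, or let $\varphi\in\mathrm{NSPACE}(nS)$ with $S$ admissible. Then $\varphi$ is computed by a protocol with $s^\infty\ge2$ on every input with $N_{min}\ge8$. The protocol is finite-state in the first case and uses space $S$ in the second.*

*Proof.* We start from a protocol $\mathcal P$, allowed a bounded number of outcomes per interaction, that is *silent* in the following sense. From every configuration reachable on $x$ one can reach a terminal one, and every reachable terminal configuration has output $\varphi(x)$.

For semilinear $\varphi$, a finite-state $\mathcal P$ of this kind exists [2; see 5, Section 3]. In the second case, take Protocol 2 without Skip, Trade and Climb. It is terminal once the last owner has finished its simulation and every node has $y=x$ and $o=\varphi(x)$.

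Call two states of $\mathcal P$ *reactive* if some interaction between them changes the multiset they form. Call $p$ *self-reactive* if $p,p$ are reactive. For Protocol 2, reactivity can be read off the guards within the same space bound.

> **Protocol 4: Twins**
>
> A node holds a *bag*, which is a multiset of at most four states of $\mathcal P$. Initially the bag has two copies of the node's initial state in $\mathcal P$. A sleeping node also holds a bit, which is its output, and a phase in $\{0,1\}$. Awake nodes output 0.
> - **Share.** Two awake nodes redistribute the contents of their bags in any way that respects the capacity.
> - **Twin.** Two awake nodes with equal bags apply one transition of $\mathcal P$ to the same two elements of each bag.
> - **Sleep** (solo). Fall asleep with either bit and with phase 0.
> - **Wake.** The responder wakes the initiator.
> - **$\rho_0$.** Two sleepers with bags $B,B'$ raise an *alarm*, which wakes both, in any of these cases:
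>   1. their bits differ, or an element of $B+B'$ has an output different from their bit;
>   2. $B+B'$ contains two distinct reactive states;
>   3. a self-reactive state occurs at least three times in $B+B'$, or it occurs in both bags while the two nodes are in different states.
>
>   If there is no alarm, and the nodes are in the same state with a self-reactive element in the bag, both flip their phase.

After sorting the bags, each choice above is one of boundedly many rules. The sum of all bags is always $2D$, where $D$ is a configuration reachable in $\mathcal P$. Indeed, Share preserves the sum, and Twin applies an enabled transition to $D$.

*Claim A. If all nodes are asleep and no alarm can ever occur, then $D$ is terminal and every node outputs $\varphi(x)$.*

By case 1, all bits equal the common output of the states in $D$. By case 2, no two distinct states of $D$ are reactive. Suppose that a self-reactive $p$ has $D(p)\ge2$, so that the bags hold at least four copies of it. If one bag holds two or more, some two bags together hold at least three, and case 3 applies. Otherwise at least four nodes hold $p$. If two of them are in different states, case 3 applies again. If not, two of them can flip their phase, and one of these can then raise an alarm with a third. So $D$ is terminal, and its output is $\varphi(x)$.

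*Claim B. Let $D$ be terminal and let all nodes be asleep with bit $\varphi(x)$. Suppose that the two copies of each self-reactive state of $D$ lie either in one bag or in two nodes in the same state. Then no alarm ever occurs, and the only changes are joint flips of such pairs of nodes.*

A self-reactive state occurs at most once in $D$, so it has at most two copies in the bags. Hence none of the three cases applies. A flip involves exactly the two holders of such a state, and it preserves the hypotheses.

*Correctness.* Take a reachable configuration. If Claim A applies, it is stable with the right output. Otherwise we can reach a configuration with an awake node, and then wake all nodes. Share can exchange the contents of any two of the $4n$ slots, whether full or empty, so it achieves any arrangement of $2D$. To simulate a transition on $p,q$, give two nodes the bag $\{p,q\}$ and apply Twin. In this way, make $D$ terminal. Then place both copies of each agent of $D$ in one bag, and let all nodes Sleep with bit $\varphi(x)$. By Claim B, the result is stable.

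*Symmetry.* We partition the nodes into *teams*, which are groups of size two or three. In every step, the set $Z$ will be one team and all teams will remain groups. Since $n\ge8$, every step is then 2-wide.

If $N_\sigma$ is even, split the nodes with input $\sigma$ into pairs. If it is odd, then $N_\sigma\ge9$, and we form three triples $T_1,T_2,T_3$ and split the rest into pairs. In one step, the nodes of $T_2$ give their bags to those of $T_1$. In a second step, each node of $T_1$ gives one element to a node of $T_3$. Now all six nodes of $T_1\cup T_3$ have equal bags of size three, and we regroup them into three pairs. The triple $T_2$ keeps its empty bags from then on.

Each agent of $D$ is now represented by one copy in each node of some pair. Two pairs can exchange the contents of two slots by two simultaneous, identical applications of Share. So any two agents can be brought into the same pair. That pair can then apply Twin, with both its nodes in $Z$.

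We thus drive $D$ to a terminal configuration, and then put the teams to Sleep one by one with bit $\varphi(x)$. By Claim B, every team remains a group in every continuation. Lemma 1 gives $s^\infty\ge2$. ∎

### 4.2 Predicates that Three Cooks Cannot Compute

**Theorem 7.** *Let $\mathcal A$ compute $\varphi$, with any amount of memory. A fair execution on $x$ whose configurations all have symmetry at least 3 reaches a terminal configuration. If such an execution exists, then $\varphi(hx)=\varphi(x)$ for every integer $h\ge1$.*

*Proof.* Some configuration $C$ occurs infinitely often in the execution. By fairness, so does every configuration reachable from $C$. All of these therefore have symmetry at least 3.

Suppose that a single interaction changes $C$ by a vector $v\ne0$. An interaction lowers a multiplicity by at most 2. So each state of $C$ is still present afterwards, and hence still has multiplicity at least 3. The same interaction is then enabled again, and by induction it can be repeated forever. This is impossible, because $v$ has a negative entry. Thus $C$ is terminal.

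Every ordered pair of states of $C$, equal or not, can interact in $C$. Hence $hC$ is terminal too, with the same output $\varphi(x)$. Running $h$ disjoint copies of the execution reaches $hC$ from the input $hx$. So $\varphi(hx)=\varphi(x)$. ∎

Every decidable predicate lies in $\mathrm{NSPACE}(S)$ for some admissible $S$. Theorems 5–7 therefore classify perpetual symmetry when memory is unrestricted.

**Corollary 8.** *Let $\varphi$ be decidable.*

*(a) If $\varphi$ is eventually scale-invariant, some protocol computes it with linear perpetual symmetry.*

*(b) Otherwise its optimal perpetual symmetry is exactly 2. Some protocol achieves 2 whenever $N_{min}\ge8$, and there are inputs with arbitrarily large $N_{min}$ on which no protocol achieves 3.*

*(c) Let $S$ be admissible and $\varepsilon>0$ rational. Say that two predicates* agree *if they differ on only finitely many $\varepsilon$-dense inputs. Then $\varphi$ agrees with a predicate computed in space $S$ with linear perpetual symmetry if and only if it agrees with a scale-invariant predicate in $\mathrm{NSPACE}(S)$.*

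*Proof.* Only the forward direction of (c) remains. Let $\mathcal A$ compute $\varphi'$ in space $S$ with $s^\infty\ge\kappa N_{min}$, and put $h=\lceil3/\kappa\rceil$. Define $\psi(x)=\varphi'(hx)$ on $\varepsilon$-dense inputs and $\psi(x)=0$ elsewhere. By Theorem 7, $\psi$ is scale-invariant, and it equals $\varphi'$ on $\varepsilon$-dense inputs with $\kappa\varepsilon n\ge3$.

On such an input, Theorem 7 also gives an execution that reaches a terminal configuration and never has more than $r=\lceil1/(\kappa\varepsilon)\rceil$ distinct states at a time. A nondeterministic machine can store a configuration of this kind as $r$ states with their multiplicities. It guesses a step as at most $r^2$ numbers, one for each ordered pair of states, and rejects if more than $r$ states result. It accepts at a terminal configuration with output 1.

Every reachable terminal configuration has the correct output, so the machine accepts exactly when $\varphi'(x)=1$. It uses space $O(S)$. The finitely many smaller inputs are handled by a table, so $\psi\in\mathrm{NSPACE}(S)$. ∎

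**Remark.** With $O(\log n)$ bits, parity has linear symmetry up to stability. Yet no protocol for it has perpetual symmetry 3 on any odd population. With the same memory, majority has linear symmetry forever.

### 4.3 Bounds for Small Memory

The ladder of Protocol 1 uses polynomially many states. We now show that this cannot be avoided: with too few states, a symmetric execution never discovers that the population is large.

**Lemma 9 (Shrinking).** *Consider a finite execution from an initial configuration on $n$ nodes, all of whose configurations have symmetry at least $k$. If $m\ge2$ and $m\ge5f(m)^2\,n/k$, then every state of the execution lies in $Q_m$.*

*Proof.* Suppose not. Let $C_0,\dots,C_T$ be the prefix that ends when a state $q^*\notin Q_m$ first appears. Let $U\subseteq Q_m$ be the set of states in $C_0,\dots,C_{T-1}$, and let $F=|U|$. We will produce $q^*$ from at most $m$ nodes, which is a contradiction.

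Call the $F^2$ ordered pairs over $U$ *types*. Let $g(q)$ count the occurrences of $q$ among their $2F^2$ outputs. For $q\in U\cup\{q^*\}$, let $t(q)$ be the time at which $q$ first appears. Put
$$\lambda_q=\frac{g(q)+1}{k},\qquad \Lambda=\sum_{q\in U\cup\{q^*\}}\lambda_q\le\frac{4F^2}{k}.$$

We first build a fractional execution. Divide the mass $\Lambda C_0$ into portions $\lambda_qC_0$, and process them one after another in order of $t(q)$. Portion $q$ follows the first $t(q)$ steps of the given execution, scaled by $\lambda_q$, and is then left idle. From then on it holds mass at least $\lambda_qk=g(q)+1$ in state $q$.

Every state $p$ that portion $q$ consumes has $t(p)<t(q)$, so portion $p$ has already been processed. Hence, *whenever a fractional step consumes $p$, a mass of at least $g(p)+1$ in state $p$ is idle during that step.*

We now round. Let $u_j(e)$ be the total amount of type $e$ in the first $j$ fractional steps. Start from the initial configuration $\lceil\Lambda C_0\rceil$, rounded coordinatewise. In step $j$, perform $\lfloor u_j(e)\rfloor-\lfloor u_{j-1}(e)\rfloor$ interactions of each type $e$.

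Compared with the fractional execution, the total consumption of any state $p$ is never larger. Its total production is smaller by at most $g(p)$. If step $j$ consumes $p$, then so does the fractional step $j$, and the idle mass covers this deficit. So every step is feasible. At the end, $q^*$ has multiplicity at least $(g(q^*)+1)-g(q^*)=1$.

The population has size at most $\Lambda n+F\le5F^2n/k\le m$, as required. ∎

**Theorem 10.** *Let $\mathcal A$ compute $\varphi$ with linear symmetry, and suppose that $\liminf_{m\to\infty}f(m)/\sqrt m=0$. (This holds whenever $\mathcal A$ uses space $o(\log n)$.) Then, for every $\varepsilon>0$ and every nonempty $J\subseteq X$, the predicate $\varphi$ is constant on all sufficiently large $\varepsilon$-dense inputs with support $J$.*

*Proof.* We may assume that $\varepsilon$ is rational. There is a rational $\gamma>0$ such that every $\varepsilon$-dense input has an execution that reaches a stable configuration with symmetry at least $\gamma n$ throughout. Fix $m\geq 2$ with $m\ge5f(m)^2/\gamma$. By Lemma 9, all these executions stay within the finite set $U=Q_m$. Put $\eta=\gamma/(2|U|^2)$.

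*Safe supports.* Call $T\subseteq U$ *$b$-safe* if every configuration supported in $T$ is stable with output $b$. For each of the finitely many pairs $(T,b)$ that are not safe, fix a configuration that witnesses this. A configuration that contains the witness is not stable with output $b$ either. Hence, for large $n$, the last configuration of each of our executions has a $\varphi(x)$-safe support.

*Patterns.* A *type over $W$* is a transition whose two inputs and two outputs all lie in $W$. A *pattern* $\pi=(W,T,H)$ consists of sets with $I(J)\cup T\subseteq W\subseteq U$ and a set $H$ of types over $W$, subject to two conditions.

- (F) The states of $W\setminus I(J)$ can be listed so that each is an output of a type in $H$ whose inputs lie in $I(J)$ or are listed earlier.
- (B) The states of $W\setminus T$ can be listed so that each is an input of a type in $H$ whose outputs lie in $T$ or are listed earlier.

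Let $\Delta$ be the polytope of vectors $v\in\mathbb R^X$ that sum to 1, are at least $\varepsilon$ on $J$, and vanish off $J$. Extend $I$ linearly to such vectors. Let $A$ be the matrix whose columns are the net effects of the types.

Let $P_\pi$ be the set of $v\in\Delta$ for which there is a vector $u\ge0$, indexed by the types over $W$, such that:

- $u\ge\eta$ on $H$;
- the vector $d=I(v)+Au$ is at least $\eta$ on $T$ and vanishes off $T$.

The set $P_\pi$ is a projection of a rational polyhedron, and so it is a rational polytope. Let $P_b$ be the union of the finitely many $P_\pi$ whose set $T$ is $b$-safe.

*Claim 1. Every large $\varepsilon$-dense $x$ with support $J$ has $x/n\in P_{\varphi(x)}$.*

Take the execution chosen for $x$. Let $W$ be its set of states and $T$ its final support. Let $nu(e)$ be the number of interactions of type $e$, and let $H=\{e:u(e)\ge\eta\}$.

When a state outside $I(J)$ first appears, at least $\gamma n$ copies of it are produced in one step. Some type producing it is therefore used at least $\eta n$ times in that step, and its inputs appeared earlier. This gives (F). When a state outside $T$ disappears for the last time, at least $\gamma n$ copies are consumed in one step. The same argument, with time reversed, gives (B).

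*Claim 2. If $v\in P_b$ is rational, then $\varphi(hv)=b$ for all sufficiently divisible $h$.*

Choose a pattern and a rational $u$ that witness $v\in P_b$. Apply the types listed in (F) in turn, in small enough positive rational amounts. This leads from $I(v)$ to a vector $d'$ that is positive on all of $W$, using total amounts $u'\le u/2$. In the same way, (B) gives a vector $d''$, positive on $W$, from which $d$ is reached using amounts $u''\le u/2$.

The remainder $u-u'-u''$ is nonnegative, and its net effect is $d''-d'$. Apply it in many equal parts. The intermediate vectors lie on the segment from $d'$ to $d''$, so their entries on $W$ are bounded away from zero. Hence each part is a feasible fractional step.

Clearing denominators gives a true execution from the input $hv$ to the configuration $hd$. This configuration is supported in the $b$-safe set $T$, which proves the claim.

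*Conclusion.* By Claim 2, $P_0\cap P_1$ has no rational point. Since it is a finite union of rational polytopes, it is empty. By Claim 1, the closed set $P_0\cup P_1$ contains every rational point of $\Delta$, so it equals $\Delta$. As $\Delta$ is connected, one of $P_0,P_1$ is empty. Claim 1 now gives the theorem. ∎

**Remark.** Conversely, every predicate that depends only on the support has a finite-state protocol with linear perpetual symmetry. Each node stores the set of symbols it has heard of, and a responder takes the union of the two sets. There is only one rule, so no compilation is needed. Lemma 2(b), with $k=\lfloor N_{min}/4\rfloor$, leads to a terminal configuration. This completes the table of Section 1.1. In particular, $\Theta(\log n)$ bits per node are necessary and sufficient for linear symmetry, both for parity and for majority.

## 5 Further Research

The threshold for linear symmetry is now known up to a constant factor in the number of bits. In terms of states, it lies between the order of $\sqrt n$ and a fixed polynomial. Finding the exponent seems to require a better way of rounding fractional executions than the one in Lemma 9.

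Our classification of perpetual symmetry assumes unrestricted memory, and our exact classes concern linear symmetry. The cases in between remain open. For instance, which scale-invariant predicates admit perpetual symmetry 3 with polylogarithmically many states?

Finally, all our results concern the best schedule on the complete graph. They say nothing about running time or about the symmetry observed under random schedules. It would be interesting to know whether the gap between two and three persists on sparse graphs, where twins may be unable to meet.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Give every node a *selector* in $\{0,\dots,K\}$. It is initially 0, and it is always 0 when the node is asleep. Outputs ignore it. An interaction proceeds as follows.

- If the responder's selector is $j\ne0$, apply $\rho_j$ and reset both selectors to 0.
- If it is 0 and the initiator is awake, increment the initiator's selector modulo $K+1$.
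- If both nodes are asleep, apply $\rho_0$.
- Otherwise do nothing.

If we forget the selectors, each interaction is either a move of the menu protocol or no move at all. So reachable configurations project to reachable ones, and a configuration with a stable projection is stable.

From any configuration, all selectors can be cleared by using each node with a nonzero selector as a responder. After that, any application of $\rho_j$, $j\ge1$, can be simulated. The intended responder first initiates $j$ interactions with its partner, and then responds to it. Applications of $\rho_0$ are simulated directly. Thus a correct stable configuration is always reachable, and the compiled protocol computes $\varphi$.

To reproduce a $k$-wide step that applies $\rho_j$, start with all selectors equal to 0. Match the nodes of $Z$, as initiators, to distinct nodes outside $Z$, and repeat this matching $j$ times. This is possible because $|Z|\le n/2$. Only the selectors in $Z$ change, and they change together. By condition 2, the symmetry stays at least $k$.

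Now perform the matching of the wide step. Every responder has selector $j$, and every node of $Z$ is matched. So $\rho_j$ is applied and all selectors return to 0. By condition 1, the result has symmetry at least $k$. The last assertion of the lemma is immediate from the rules. ∎

**Proof of Lemma 2.** For (a) and (b), cut $G$ into parts with sizes in $[k,2k)$. Let each part in turn be the set $Z$ of responders. Take the initiators from outside that part in (a), and from $H$ in (b). We have $|Z|<2k\le n/2$, and the parts and the other groups remain groups of size at least $k$. So the steps are $k$-wide.

For (c), index $G$ by $\mathbb Z_a$ and $H$ by $\mathbb Z_b$. For $0\le j<ab$, let interaction $j$ involve node $j\bmod a$ of $G$ and node $j\bmod b$ of $H$. Each node takes part the required number of times. Any $5k$ consecutive interactions form a matching.

Call an integer *good* if it is at distance at least $k$ from every multiple of $a$ and every multiple of $b$. Since $a,b\ge6k$, each of the two moduli excludes at most $2k-1$ out of any $4k$ consecutive integers. So any $4k$ consecutive integers include a good one.

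Put $\theta_0=0$. While $ab-\theta_i\ge5k$, choose a good $\theta_{i+1}\in[\theta_i+k,\theta_i+5k)$. Being good, it is at most $ab-k$. When $ab-\theta_i<5k$, finish with $\theta_{i+1}=ab$. All the differences $\theta_{i+1}-\theta_i$ lie in $[k,5k)$.

In step $i$, perform interactions $\theta_i,\dots,\theta_{i+1}-1$, and let $Z$ be their responders. Then $|Z|<5k\le n/2$.

After $\theta_i$ interactions, the points $0$ and $\theta_i$ cut the cycle $\mathbb Z_a$ into at most two arcs. Each arc has at least $k$ nodes, and they have all made the same number of applications. The same holds after $\theta_{i+1}$ interactions.

On the cycle $\mathbb Z_b$, any two of the points $0,\theta_i,\theta_{i+1}$ either coincide or are at cyclic distance at least $k$. So they cut $H$ into arcs of at least $k$ nodes. Each arc is a group both before and after the step, and it lies either inside or outside $Z$. Hence the step is $k$-wide. ∎
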